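# LARGE DIMENSIONAL BAYES ERROR OF MULTI-TASK LEARNING UNDER ROTATION-INVARIANT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random matrix analyses of multitask learning involve only the means and covariances of the data. They predict the same error for Gaussian noise and for noise on a sphere. This article determines how far that error can be improved.

We consider a fixed number of balanced binary tasks with jointly Gaussian means and sample sizes proportional to the dimension $p$. We compute the limiting Bayes error for known rotation-invariant noise of identity covariance whose squared norm is log-concave with variance $O(p)$. The limit equals the Gaussian one if and only if this variance diverges. On the sphere, it is zero once the target task has $p$ samples, however weak the fixed signal. Outside the log-concave class, we construct a concentrated noise whose Bayes error vanishes at any prescribed target sampling ratio above one. If continuous learning with errors is hard, no polynomial-time learner beats the Gaussian error on that noise.

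***Index Terms***— Multitask Learning, Bayes Error, Universality, Random Matrix Theory.

## 1. INTRODUCTION

Multitask learning (MTL) solves related problems jointly, for instance by keeping their separating hyperplanes close [2]. Tiomoko, Louart and Couillet [1] gave a large dimensional formula for the error of the least square version of this method (MTL-LSSVM). Their data are concentrated random vectors, with three model cases: Gaussian vectors, uniform vectors on a sphere, and Lipschitz images of these. Only two moments enter the formula.

The algorithm was later improved by optimizing its labels [3, 4]. Extending the single-task result [6], Nguyen and Couillet [5] derived the Bayes error for isotropic Gaussian mixtures, and observed that [4] reaches it in the supervised case. Together these results suggest that nothing more can be gained on concentrated data that look Gaussian in every direction.

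The known failures of Gaussian universality do not settle this. Those of [7, 8] concern empirical risk minimization on data with non-Gaussian projections. The Bayes error in [9] is for one task with Gaussian scale mixture noise, whose norm fluctuates at least as much as a Gaussian norm. The gains of [10] come from non-Gaussian entries. For the noise laws studied here, every projection of fixed dimension is asymptotically Gaussian.

We find the exact Bayes error for isotropic rotation-invariant noise whose squared norm is log-concave with variance $O(p)$. This class contains the Gaussian, the sphere and the ball. The mechanism is that a sample $x=\mu+z$ satisfies
$$\tfrac12\|x\|^2=\mu^{\mathsf T}x-\tfrac12\|\mu\|^2+\tfrac12\|z\|^2 .$$
If $\|z\|^2$ has bounded fluctuations, the squared norm of each sample is a free regression label for $\mu$. This linearization is classical in circle fitting [20].

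Section 2 sets out the model. Section 3 proves the formula, and then a conditional computational lower bound for a noise outside this class. Section 4 treats the sphere, the ball and the two-task example of [1].

**Notation.** $Q(t)=\mathbb P(\mathcal N(0,1)>t)$, $\varphi_v$ is the $\mathcal N(0,v)$ density, $h$ is differential entropy and TV is total variation distance. The vector $\theta$ is uniform on the unit sphere and independent of everything else. Unlabelled matrix norms are operator norms. Limits are taken as $p\to\infty$, in probability for random quantities, and "w.h.p." means with probability tending to one.

## 2. SETTING AND ASSUMPTIONS

Fix $k$ and a positive definite matrix $C\in\mathbb R^{k\times k}$ describing task relatedness. The matrix $M=[\mu_1,\dots,\mu_k]\in\mathbb R^{p\times k}$ has independent $\mathcal N(0,C/p)$ rows, so $M^{\mathsf T}M\to C$.

A sample of task $i$ with label $y\in\{\pm1\}$ is $y(\mu_i+z)$, where the noise vectors are i.i.d. and independent of $M$ and of the labels. After multiplication by their labels, the training data $X$ are
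$$x_{il}=\mu_i+z_{il},\qquad 1\le l\le n_i .$$
We write $\bar x_i,\bar z_i$ for task averages and $n=\sum_i n_i$. The test point comes from Task 1 and has a uniform label. The *Bayes error* $\mathcal R_p$ is the least probability of misclassifying it, over all learners that know $C$ and the noise law.

**Assumption 1** (Distribution of the noise). *The vector $z$ is rotation invariant with identity covariance. The centered variable $\xi=(\|z\|^2-p)/2$ has a log-concave law $\rho_p$, possibly a point mass, with variance $\sigma_p^2=O(p)$. Either $\rho_p$ converges weakly to a law $\rho$, or $\sigma_p\to\infty$, which we write $\rho=\infty$.*

The last condition always holds along a subsequence. Gaussian noise has $\rho=\infty$, and the sphere of radius $\sqrt p$ has $\rho=\delta_0$. For the ball of radius $\sqrt{p+2}$, $\rho$ is the law of one minus a standard exponential variable.

**Assumption 2** (Growth rate). *For each $i$, $n_i/p\to\alpha_i\in(0,\infty)$.*

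The Gaussian benchmark of [5] is $Q(\sqrt{q_{\rm G}})$, where
$$q_{\rm G}=C_{11}-\big[(C^{-1}+\operatorname{diag}\alpha)^{-1}\big]_{11}.$$

## 3. MAIN RESULTS

### 3.1. Asymptotic Bayes error

For $v>0$, let $\rho^v$ be the density of $\rho*\mathcal N(0,v)$, and define
$$s_v=-(\log\rho^v)',\qquad J(v)=\int s_v^2\rho^v,\qquad L_v(t,d)=e^{-d}\,\frac{\rho^v(t+d)}{\rho^v(t)} .$$
If $\rho=\infty$, set $s_v=0$, $J=0$ and $L_v(t,d)=e^{-d}$. For $q>0$ and independent $T\sim\rho^v$, $U\sim\mathcal N(q,q)$, let
$$\Psi(q,v)=\tfrac12\,\mathbb E\min\{1,L_v(T,2U)\}.$$
This function is continuous. If $\rho=\delta_0$, we also set $J(0)=\infty$ and $\Psi(q,0)=0$.

The variable $L_v(T,2U)$ is the likelihood ratio associated with the involution $(T,U)\mapsto(T+2U,-U)$. In the absence of ties, $\Psi$ is therefore the probability that it exceeds one. For $\rho=\delta_0$ it equals $\exp(-2U(U+T+v)/v)$. With $B$ a standard Brownian motion plus unit drift, this gives
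$$\Psi(q,v)=\begin{cases}Q(\sqrt q),&\rho=\infty,\\ \mathbb P(B_qB_{q+v}<0),&\rho=\delta_0.\end{cases}\tag{1}$$

For $\varepsilon\ge0$, consider the system
$$e_i=\Big[\Big(C^{-1}+\operatorname{diag}\big(\alpha_j(1+J(e_j+\varepsilon))\big)_{j\le k}\Big)^{-1}\Big]_{ii},\qquad i\le k,\tag{2}$$
with infinite diagonal entries understood as limits. A solution is *admissible* if all $e_i>0$. The one exception is $\rho=\delta_0$, $\varepsilon=0$, where we require $e_i=0$ for $\alpha_i\ge1$ and $e_i>0$ otherwise.

**Lemma 1** (Fixed point). *System (2) has a unique admissible solution $e(\alpha,\varepsilon)$, and it is continuous in $(\alpha,\varepsilon)$.*

*Proof.* The case $\rho=\infty$ is immediate. Otherwise $J(v)=\mathbb E s_v'(T)$ and $J'(v)=-\mathbb E s_v'(T)^2$ [16]. Log-concavity gives $s_v'\ge0$, and $s_v'(T)=1/v-\operatorname{Var}(\xi\mid T)/v^2\le1/v$. Hence $J$ is nonincreasing and $vJ(v)$ is nondecreasing.

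Uniqueness follows by the scaling argument of [15]. Let $e,e'$ be admissible solutions, and suppose $\kappa=\max e_i'/e_i>1$, the maximum being over positive coordinates. Then $J(e'_j+\varepsilon)\ge J(e_j+\varepsilon)/\kappa$. On these coordinates, the matrix inverted in (2) for $e'$ is strictly larger than $1/\kappa$ times the one for $e$. So $e_i'<\kappa e_i$ for all of them, a contradiction.

For $\varepsilon>0$, Brouwer's theorem gives existence. By the Schur complement formula, each positive coordinate of a solution satisfies
$$1=\alpha_ie_iJ(e_i+\varepsilon)+e_i(\alpha_i+\beta_i),\qquad 0<\beta_i\le[C^{-1}]_{ii}.\tag{3}$$

Now take admissible solutions along a convergent sequence of parameters. If $\rho$ has a density, de Bruijn's identity gives $\int_0^1J\le2(h(\rho^1)-h(\rho))<\infty$, so $vJ(v)\to0$ as $v\to0$. In this case, and whenever the limiting $\varepsilon$ is positive, (3) prevents $e_i\to0$.

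If $\rho=\delta_0$ and $\varepsilon\to0$, the first term in (3) is $\alpha_ie_i/(e_i+\varepsilon)$. Then (3) excludes a zero limit when $\alpha_i<1$, and a positive limit when $\alpha_i\ge1$.

Every limit point is thus an admissible solution. This proves existence at $\varepsilon=0$ and continuity. ∎

**Theorem 1.** *Under Assumptions 1–2, with $e=e(\alpha,0)$,*
$$\mathcal R_p\to\Psi(C_{11}-e_1,\,e_1).$$

**Corollary 1.** *Under Assumptions 1–2, $\mathcal R_p\to Q(\sqrt{q_{\rm G}})$ if and only if $\operatorname{Var}\|z\|^2\to\infty$. Otherwise the limit is strictly smaller.*

*Proof.* For $\rho=\infty$, use (1). Otherwise $J>0$, so $C_{11}-e_1>q_{\rm G}$. Moreover $\mathbb E_TL_v(T,2U)=e^{-2U}$, so Jensen's inequality gives $\Psi(q,v)\le Q(\sqrt q)$. ∎

### 3.2. Proof of Theorem 1

We first solve a slightly smoothed problem by the cavity method [13], and then remove the smoothing.

We use standard facts on one-dimensional log-concave densities of mean zero and variance one [17, 18]. They have a common exponential envelope. Every sequence of them has a subsequence converging to such a density, almost everywhere and locally uniformly inside its support. Moments and entropies then converge too.

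In particular, conditioning every noise vector on $|\xi|\le p^{2/3}$ changes the law of $O(p)$ samples by $o(1)$ in TV. It preserves log-concavity and the limit $\rho$. We assume this bound from now on.

#### Step 1. Smoothed noise

Fix $v>0$. Let $z^v=z+\sqrt v\,\theta$ and $t=(\|z^v\|^2-p-v)/2$. Write the density of $z^v$ at $w$ as $F((\|w\|^2-p-v)/2)$, and set
$$\ell(d)=F(t+d)/F(t),\qquad a=-F'(t)/F(t).$$

**Lemma 2.** *We have $a-1-s_v(t)\to0$, and $\ell(d)-L_v(t,d)\to0$ locally uniformly in $d$. Moreover $\sup_de^{-2|d|}\ell(d)$ is tight and $\mathbb Ea^4=O(1)$. If $\rho\neq\infty$, then $t$ converges in law to $\rho^v$.*

*Proof.* The density of $t$ is $r_p(t)=\int\omega_\xi(t-\xi)\rho_p(d\xi)$, where
$$\omega_\xi(u)\propto\Big(1-\frac{u^2}{v(p+2\xi)}\Big)_+^{(p-3)/2}.$$
The kernel and its derivative converge to $\varphi_v$ and $\varphi_v'$, uniformly in $u$ and $\xi$, under a common Gaussian envelope.

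If $\rho\ne\infty$, then $r_p\to\rho^v$ and $r_p'\to(\rho^v)'$ uniformly.

If $\rho=\infty$, pass to a subsequence along which the density of $\xi/\sigma_p$ converges to some $\rho_*$. Then $\sigma_pr_p=O(1)$. By dominated convergence, $\sigma_pr_p(\sigma_pu+d)\to\rho_*(u)$ and $\sigma_pr_p'(\sigma_pu)\to0$, locally uniformly in $d$ and in $u$ inside the support. Also $t/\sigma_p$ converges in law to $\rho_*$.

Finally, $F(t)\propto r_p(t)(p+v+2t)^{1-p/2}$. The last factor has logarithmic derivative $-1+o(1)$, uniformly on the support. This gives the convergence and tightness claims. The moment bound follows from $r_p'/r_p=\mathbb E[\omega_\xi'/\omega_\xi\mid t]$ and $\int(\omega_\xi'/\omega_\xi)^4\omega_\xi=O(1)$. ∎

#### Step 2. The test point

For an observation $\mathcal D$, put
$$\hat M=\mathbb E[M\mid\mathcal D],\qquad\Delta=M-\hat M,\qquad\mathcal E=\mathbb E[\Delta^{\mathsf T}\Delta\mid\mathcal D].$$
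Primes on random vectors and matrices denote conditionally independent copies given $\mathcal D$. Call $\mathcal D$ *regular* if $\|\operatorname{Cov}(\operatorname{vec}M\mid\mathcal D)\|\to0$. The trace of this covariance is tight, so regularity implies
$$\Delta^{\mathsf T}\Delta'\to0,\quad\Delta^{\mathsf T}\hat M\to0,\quad\hat M^{\mathsf T}\hat M+\mathcal E\to C,\quad\Delta^{\mathsf T}\Delta-\mathcal E\to0.\tag{4}$$
The first two limits follow from conditional second moments. The other two use $M^{\mathsf T}M\to C$ in $L^1$.

**Lemma 3.** *Let $\mathcal D$ be regular with $\mathcal E_{11}\to e>0$, and let the test noise be $z^\varepsilon$, $\varepsilon\ge0$. If $\varepsilon=0$, assume that w.h.p. the posterior of $\mu_1$ has density at most $e^{O(p)}$ with respect to the uniform law on a sphere of dimension $\asymp p$ and radius $\asymp1$. Then the Bayes error given $\mathcal D$ tends to $\Psi(C_{11}-e,e+\varepsilon)$.*

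*Proof.* Work conditionally on $\mathcal D$. Put $v=e+\varepsilon$ and $\zeta=\Delta_1+\sqrt\varepsilon\,\theta$. By (4), the Gram matrix of $(\zeta,\zeta')$ tends to $vI_2$. Let $\Gamma=\|\zeta\|^2\operatorname{dist}(\zeta',\mathbb R\zeta)^2$ be its determinant.

A law of the kind described in the statement gives mass at most $e^{O(p)}\delta^{\Omega(p)-1}$ to the $\delta$-neighbourhood of any line. To see this, cover the relevant part of the neighbourhood by $O(1/\delta)$ balls of radius $2\delta$. The bound is at most $\delta^3$ when $\delta$ is below a constant. For $\varepsilon>0$, the same bound applies to $\zeta$ given $\Delta_1$. In both cases, $\mathbb E[\Gamma^{-1}\mid\mathcal D]=O(1)$ w.h.p.

We claim that
$$\operatorname{TV}(\zeta+z,\ z^v)\to0.\tag{5}$$
By convexity and lower semicontinuity of TV, it suffices to treat the case where $(\|z\|^2-R)/2$ has an arbitrary density $b$ supported in $[-1/p,1/p]$, with $R=p+O(p^{2/3})$ deterministic.

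Use polar coordinates $r\vartheta$, with $r^2=R+2t$ and $d\vartheta$ the uniform law. For fixed $t$, the density of $\zeta+z$ with respect to $dt\,d\vartheta$ is $(1+o(1))e^t\psi(t,\vartheta)$, where
$$\psi(t,\vartheta)=\mathbb E_\zeta\,b\big(t-r\vartheta^{\mathsf T}\zeta+\tfrac12\|\zeta\|^2\big).$$
Given $\zeta,\zeta'$, the pair $(r\vartheta^{\mathsf T}\zeta,r\vartheta^{\mathsf T}\zeta')$ has density $O(\Gamma^{-1/2})$. This density tends locally uniformly to $\varphi_v\otimes\varphi_v$ as the Gram matrix tends to $vI_2$. Uniform integrability and Fatou's lemma give, respectively,
$$\mathbb E_\vartheta\psi^2\to\varphi_v(t+v/2)^2,\qquad\liminf\mathbb E_\vartheta\psi\ge\varphi_v(t+v/2).$$
So $\psi\to\varphi_v(t+v/2)$ in $L^2(d\vartheta)$. The function $e^t\varphi_v(t+v/2)=\varphi_v(t-v/2)$ is a probability density, and Scheffé's lemma gives convergence in $L^1(dt\,d\vartheta)$. The same argument applies with $\sqrt v\,\theta$ in place of $\zeta$, which proves (5).

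We may therefore take the test point to be $\pm x$, with $x=\hat\mu_1+z^v$. The Bayes error is then $\frac12\mathbb E\min\{1,\ell(2\hat\mu_1^{\mathsf T}x)\}$. By (4), $\hat\mu_1^{\mathsf T}x$ is asymptotically $\mathcal N(q,q)$ with $q=C_{11}-e$, independently of $\|z^v\|$. Lemma 2 concludes the proof. ∎

#### Step 3. Smoothed training data

Fix $\varepsilon>0$. Extend each task to an infinite sequence of samples, and add an independent copy of $\sqrt\varepsilon\,\theta$ to each. Let $\mathcal D(m)$ consist of the first $n_i+m$ smoothed samples of each task $i$, and let $\hat M(m)$ be its posterior mean. Call $m$ *good* if
$$\mathbb E\|\hat M(m+1)-\hat M(m-1)\|_F^2\le p^{-1/2}.$$
These squared martingale increments sum to at most $2\operatorname{tr}C$, so all but $O(\sqrt p)$ values of $m$ are good. This is a variant of the pinning argument of [14].

**Lemma 4.** *If $m$ is good and $(n_i+m)/p\to\alpha_i'\in(0,\infty)$, then $\mathcal D(m)$ is regular and $\mathcal E_{ii}\to e_i(\alpha',\varepsilon)$.*

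*Proof.* Let $\mathcal G$ be any set of samples between $\mathcal D(m-1)$ and $\mathcal D(m)$, and let $\Sigma_i=\operatorname{Cov}(\mu_i\mid\mathcal G)$. A new sample of task $i$ has noise covariance at most $2I_p$. Linear prediction from it lowers the conditional mean square error of $\mu_i$ by at least $\|\Sigma_i\|^2/(\|\Sigma_i\|+2)$. Since $m$ is good, $\mathcal G$ is regular.

*An exact identity.* The posterior density given $\mathcal D=\mathcal D(m)$ is $C^1$ with compact support. Its logarithmic gradient in $\mu_i$ is $-p(MC^{-1})_i+\sum_la_{il}z^\varepsilon_{il}$, with $a_{il}$ as in Lemma 2. Integration by parts against $\Delta_j$ gives
$$\delta_{ij}-[\mathcal EC^{-1}]_{ji}=-\frac1p\sum_l\mathbb E\big[a_{il}\,\Delta_j^{\mathsf T}z^\varepsilon_{il}\mid\mathcal D\big].$$
Write $z^\varepsilon,t,a,\ell$ for the quantities attached to the last sample of task $i$. For continuous compactly supported $\chi$, exchangeability yields
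$$\mathbb E\big[\chi(\mathcal E)(\delta_{ij}-[\mathcal EC^{-1}]_{ji})\big]=-\frac{n_i+m}{p}\,\mathbb E\big[\chi(\mathcal E)\,a\,\Delta_j^{\mathsf T}z^\varepsilon\big].\tag{6}$$
The smoothed noise matrix $Z_i$ of task $i$ satisfies $\mathbb E\|Z_i\|^4=O(p^2)$. Hence
$$\mathbb E(\Delta_j^{\mathsf T}z^\varepsilon)^2=\frac{\mathbb E\|Z_i^{\mathsf T}\Delta_j\|^2}{n_i+m}=O(1).$$
With $\mathbb Ea^4=O(1)$, this makes $a\Delta_j^{\mathsf T}z^\varepsilon$ uniformly integrable.

*Removing one sample.* Let $\mathcal G$ be $\mathcal D$ without that sample, and mark its posterior quantities with a tilde. Goodness and (4) give $\mathcal E-\tilde{\mathcal E}\to0$.

Let $\langle\cdot\rangle$ average over a copy $M'$ drawn given $\mathcal G$. Put $G=\tilde\Delta^{\mathsf T}z^\varepsilon$ and $G'=\tilde\Delta'^{\mathsf T}z^\varepsilon$. Bayes' formula reads
$$-\Delta_j^{\mathsf T}z^\varepsilon=\frac{\langle\ell(d)(G_j'-G_j)\rangle}{\langle\ell(d)\rangle},\qquad d=G_i-G_i'+\tfrac12\|\mu_i-\mu_i'\|^2.\tag{7}$$
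By (4), the last term of $d$ is $\tilde{\mathcal E}_{ii}+o(1)$.

Pass to a subsequence along which $\tilde{\mathcal E}$ converges in law. The direction of $z^\varepsilon$ is uniform and independent of $t$, $\mathcal G$, $M$ and its copies. By (4), the vectors $G,G',G''$ are asymptotically independent $\mathcal N(0,\tilde{\mathcal E})$ vectors given $\tilde{\mathcal E}$, and independent of $t$.

Expanding the square, as in [19], shows that the average $\langle\cdot\rangle$ of a bounded continuous function of $(t,\tilde{\mathcal E},G,G')$ differs by $o(1)$ from its integral over $G'\sim\mathcal N(0,\tilde{\mathcal E})$. Here $t$ is omitted if $\rho=\infty$. This extends to both averages in (7) by Lemma 2 and truncation. Indeed, $d$ and $G_j'-G_j$ have bounded exponential moments of any fixed order for large $p$, since $M$ and $M'$ both follow the prior.

The limiting weight on $G'$ is proportional to $e^{G_i'}\rho^\varepsilon(t+G_i-G_i'+\mathcal E_{ii})$, or to $e^{G_i'}$ if $\rho=\infty$. The exponential shifts $G_j'$ by $\mathcal E_{ji}$. Gaussian integration by parts then gives
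$$-\Delta_j^{\mathsf T}z^\varepsilon=\mathcal E_{ji}\big(1+s_{\varepsilon+\mathcal E_{ii}}(t+G_i)\big)-G_j+o(1).$$
Multiply by $a=1+s_\varepsilon(t)+o(1)$. In the limit law, the scores are centered and
$$\mathbb E[s_\varepsilon(t)\mid t+G_i,\mathcal E]=s_{\varepsilon+\mathcal E_{ii}}(t+G_i).$$
The product therefore has conditional mean $\mathcal E_{ji}(1+J(\varepsilon+\mathcal E_{ii}))$ given $\mathcal E$.

Since $\chi$ is arbitrary in (6), every limit in law satisfies, almost surely,
$$\mathcal E\Big(C^{-1}+\operatorname{diag}\big(\alpha_i'(1+J(\varepsilon+\mathcal E_{ii}))\big)\Big)=I_k .$$
Lemma 1 identifies its diagonal. ∎

#### Step 4. Removing the smoothing

*Upper bound.* Choose a good $m\in[-p^{2/3},0]$. A learner can discard samples and smooth its training and test data. Lemmas 3 and 4 give
$$\limsup\mathcal R_p\le\Psi\big(C_{11}-e_1(\alpha,\varepsilon),\,e_1(\alpha,\varepsilon)+\varepsilon\big).$$
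Let $\varepsilon\to0$, using Lemma 1, and (1) if $e_1=0$.

*Lower bound for $\rho\ne\delta_0$.* Put $\iota=I(\theta;z^\varepsilon)=h(z^\varepsilon)-h(z)$. We first show that
$$\lim_{\varepsilon\to0}\limsup_p\iota=0.\tag{8}$$
For rotation-invariant $w$, with $S=\|w\|^2/2$,
$$h(w)=h(S)+(p/2-1)\,\mathbb E\log S+\text{const}_p .$$
By Jensen's inequality, smoothing increases the middle term by at most $\varepsilon$ for large $p$.

Entropy is upper semicontinuous under weak convergence with bounded second moments, and the entropies of the unsmoothed log-concave laws converge. So the increase of $h(S)$ has upper limit at most $h(\rho^\varepsilon)-h(\rho)$, which vanishes with $\varepsilon$. If $\rho=\infty$, the same argument after centering and dividing by $\sigma_p$ gives upper limit at most zero. This proves (8).

By symmetry and Pinsker's inequality, $\operatorname{TV}(z+\sqrt\varepsilon u,z^\varepsilon)\le\sqrt{\iota/2}$ for every unit vector $u$. Every unit vector is a difference of two unit vectors, so $\operatorname{TV}(z,z^\varepsilon)\le\sqrt{2\iota}$.

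Let $\Theta$ collect the smoothing vectors in $\mathcal D(0)$, and let $Y_m$ be the samples added from $\mathcal D(m)$ to $\mathcal D(m+1)$. Fix $\eta>0$ and put $N=\lfloor\eta p\rfloor$. The chain rule and data processing give
$$\sum_{m=0}^{N-1}I(Y_m;X\mid\mathcal D(m))\le I(M;X\mid\mathcal D(0))\le I(\Theta;M,\mathcal D(0))=n\iota .$$
Some good $m\in[0,N)$ thus has a summand at most $2n\iota/N$. By Pinsker's inequality, adding $X$ to $\mathcal D(m)$ moves the predictive law of a smoothed sample by at most $\sqrt{n\iota/N}$ in mean TV.

The Bayes error is 1-Lipschitz in the predictive law. Therefore $\mathcal R_p$ is at least the Bayes error given $\mathcal D(m)$ with a smoothed test point, minus $\sqrt{2\iota}+\sqrt{n\iota/N}$. Apply Lemmas 3 and 4 along subsequences on which $m/p$ converges. Letting $\varepsilon\to0$ and then $\eta\to0$ proves the lower bound.

#### Step 5. Lower bound for $\rho=\delta_0$

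Here (8) fails, and we compute the posterior directly. Let $A=\{i:\alpha_i<1\}$. We may assume $1\in A$, since otherwise the claimed bound is zero. Reveal to the learner all norms $\|z_{il}\|$, and $\mu_i$ for $i\notin A$.

For $i\in A$, let $P_i$ be the projector onto $H_i=\operatorname{span}_l\{x_{il}-\bar x_i\}$. Expanding $\|z_{il}\|^2$ around $\bar z_i$ shows that, given the centered samples, knowing the norms is equivalent to knowing $P_i\bar z_i$ and $\|\bar z_i\|$. So $\mu_i$ lies on a known sphere $\mathbb S_i$ in $c_i+H_i^\perp$, with center and radius
$$c_i=\bar x_i-P_i\bar z_i,\qquad r_i=\|P_i^\perp\bar z_i\|.$$
By rotation invariance, the posterior $\pi$ is the uniform law on $\prod_{i\in A}\mathbb S_i$ weighted by the prior density. Since $\|\mu_i-\bar x_i\|$ is constant on $\mathbb S_i$, we may take the weight to be $e^{-p\Phi}$, where
$$\Phi(M)=\tfrac12\operatorname{tr}(MC^{-1}M^{\mathsf T})+\tfrac12\sum_i\alpha_i\|\mu_i-\bar x_i\|^2.\tag{9}$$

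Let $\pi_0\propto e^{-p\Phi}$ be the Gaussian law on $\prod_{i\in A}(c_i+H_i^\perp)$. Denote its mean by $W=(w_i)$ and its covariance by $K/p$. With $\Lambda=[C^{-1}+\operatorname{diag}\alpha]_{AA}$ and $P=\bigoplus P_i$,
$$K=P^\perp\big(P^\perp(\Lambda\otimes I_p)P^\perp+P\big)^{-1}P^\perp,\qquad M_A-W=K\,\nabla_A\Phi(M).$$
Put $\bar K_{ij}=p^{-1}\operatorname{tr}K_{ij}$.

*Comparison with Gaussian noise.* Write $z_{il}=g_{il}\|z_{il}\|/\|g_{il}\|$ with $g_{il}$ standard Gaussian. The scalar factors tend to one uniformly. Since $\alpha_i<1$, the matrix $[g_{il}]_l/\sqrt p$ has singular values bounded away from zero and infinity w.h.p. Replacing $z$ by $g$ therefore changes $\bar z_i$, $P_i$, $K$, $c_i$ and $W$ by $o(1)$ in norm.

After this replacement, the $H_i$ are independent uniform subspaces, independent of $M$ and of the $\bar g_i$. Also $\pi_0$ is exactly the law of $M_A$ given $(H_i,\bar x_i,P_i\mu_i)_{i\in A}$ and the other means. Gaussian concentration gives, in both models,
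$$r_i^2\to\frac{1-\alpha_i}{\alpha_i},\qquad\|\mu_i-w_i\|^2=\bar K_{ii}+o(1),\qquad r_i^2=\|w_i-c_i\|^2+\bar K_{ii}+o(1).\tag{10}$$

*The limit of $\bar K$.* Span each $H_i$ by $n_i-1$ independent Gaussian vectors $u$, placed in block $i$. Let $K_{-u}$ be $K$ with the constraint $u$ removed. Then
$$I-K(\Lambda\otimes I_p)=\sum_u\frac{K_{-u}uu^{\mathsf T}}{u^{\mathsf T}K_{-u}u}.$$
Indeed, the vectors $K_{-u}u/(u^{\mathsf T}K_{-u}u)$ are dual to the vectors $u$ and are $(\Lambda\otimes I_p)$-orthogonal to $\ker P$, so the two sides are the same projector.

Take normalized block traces. Use concentration of Gaussian quadratic forms, the rank-one bound on $K-K_{-u}$, and $\bar K_{ii}\ge(1-\alpha_i)/\|\Lambda\|-o(1)$. This gives
$$\bar K\big(\Lambda+\operatorname{diag}(\alpha_i/\bar K_{ii})\big)=I+o(1).$$
This is (2) for $J(v)=1/v$ and $\varepsilon=0$. Hence $\bar K_{ii}\to e_i$.

*From $\pi_0$ to $\pi$.* By (10), w.h.p. $\pi_0$ gives mass at least $1/2$ to a shell of width $o(1)$ around $\prod\mathbb S_i$. Radial projection from this shell onto $\prod\mathbb S_i$ moves points by $o(1)$. It changes $p\Phi$ and the logarithm of the polar Jacobian by $o(p)$. So $\pi$ is at most $e^{o(p)}$ times the image of the restriction of $\pi_0$ to the shell.

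Under $\pi_0$, a deviation from $W$ of fixed size in any given direction has probability $e^{-\Omega(p)}$. The same then holds under $\pi$, whose support is bounded. The observation is therefore regular, $\hat M_A-W\to0$, and $\mathcal E_{11}\to e_1$ by (4) and (10).

The marginal of $\pi$ on $\mathbb S_1$ has density at most $e^{O(p)}$. Lemma 3 with $\varepsilon=0$ completes the proof of Theorem 1. ∎

### 3.3. A computational lower bound

We now leave Assumption 1. Fix $c\ge1$, and put $\tau=p^{-4}$ and $\delta=p^{-c}$. For $g\sim\mathcal N(0,I_p)$ and an independent $U_0$ uniform on $[0,1]$, let $\nu_c$ be the law of
$$z=\sqrt{2S}\,\frac g{\|g\|},\qquad S=\tau\Big(\Big\lfloor\frac{\|g\|^2}{2\tau}\Big\rfloor+\delta U_0\Big).$$
This is a Gaussian vector whose squared norm has been rounded. Since $\|z-g\|\le\sqrt{2\tau}$, the whole noise matrix is within Frobenius distance $o(1)$ of a Gaussian matrix. It therefore satisfies the concentration assumption of [1], and $z$ has covariance $(1+o(1))I_p$.

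**Assumption 3** (Continuous learning with errors, CLWE). *Let $w$ be a hidden uniform unit vector. For every fixed $c'>0$, every randomized polynomial-time algorithm has vanishing advantage in distinguishing polynomially many independent pairs*
$$\big(a,\ \sqrt p\,a^{\mathsf T}w+p^{-c'}\gamma \bmod 1\big),\qquad a\sim\mathcal N(0,I_p),\quad\gamma\sim\mathcal N(0,1),$$
*from pairs whose second entry is independent and uniform.*

Bruna, Regev, Song and Tang [11] showed that an efficient distinguisher for such parameters yields an efficient quantum algorithm approximating worst-case lattice problems within polynomial factors. As usual for this problem, we ignore the rounding of reals to polynomially many bits. We take $C$ and the $n_i$ to be efficiently computable.

**Theorem 2.** *Let the noise have law $\nu_c$, and let Assumption 2 hold.*

1. *If $\alpha_1>1$ and $c\ge11\alpha_1/(\alpha_1-1)$, then $\mathcal R_p\to0$.*
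2. *Under Assumption 3, every polynomial-time learner has the same error as under Gaussian noise, up to $o(1)$. This error is at least $Q(\sqrt{q_{\rm G}})-o(1)$.*

*Proof of 1.* Put $\beta=(\alpha_1-1)/(2\alpha_1)$. Choose any $\tilde\mu$ with $\|\tilde\mu\|^2\le2C_{11}$ such that $\frac12\|x_{1l}-\tilde\mu\|^2\in\tau(\mathbb Z+[0,\delta])$ for all $l$. The true mean qualifies w.h.p. For $u=\mu_1-\tilde\mu$, each $z_{1l}^{\mathsf T}u+\frac12\|u\|^2$ is within $\tau\delta$ of $\tau\mathbb Z$.

Condition on the noise norms, which all lie in $[\sqrt p/2,2\sqrt p]$ w.h.p. For fixed $u$, the density of $z^{\mathsf T}u$ is unimodal and $O(1/\|u\|)$. For every shift $b$, it follows that
$$\mathbb P\big(\operatorname{dist}(z^{\mathsf T}u+b,\tau\mathbb Z)\le\tau\eta\big)=O\big(\eta(1+\tau/\|u\|)\big).\tag{11}$$

Take a net of mesh $\tau\delta/p$ in $\{\tau\delta^\beta\le\|u\|\le3\sqrt{C_{11}}\}$. Passing to the nearest net point at most doubles the tolerance $\tau\delta$. By (11) and a union bound, the probability that some $u$ in this set satisfies all the constraints is at most
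$$e^{O(p)}(p^5/\delta)^p\,\delta^{(1-\beta)n_1}=p^{(5-c(\alpha_1-1)/2+o(1))p}\to0.$$
So $\|\tilde\mu-\mu_1\|\le\tau\delta^\beta\le\tau p^{-5}$ w.h.p.

For a test point $x$ with label $y$, the value $\frac12\|yx-\tilde\mu\|^2$ is then within $\tau/p$ of $\tau\mathbb Z$. Using the wrong label adds $2(\mu_1+z)^{\mathsf T}\tilde\mu$. By (11), the wrong label passes the same test with probability $o(1)$.

*Proof of 2.* We turn $k$ independent CLWE instances into a data set. Genuine instances will give noise $\nu_c$ and uniform instances Gaussian noise, both up to $o(1)$ in TV. The test point is one more sample of Task 1, multiplied by a random sign. A hybrid argument over the tasks, together with Theorem 1 for Gaussian noise, then proves the claim. The use of rejection sampling follows [11].

*Splitting the Gaussian model.* The data are correlated with the means, so we first isolate a part of each mean that is independent of the data. Fix $v>0$ so small that $vn_i/p\le1/2$ and
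$$C':=C-\operatorname{diag}\Big(\frac v{1-vn_i/p}\Big)\succeq C/2.$$
Draw the following independently:

- vectors $u_i\sim\mathcal N(0,vI_p/p)$;
- matrices $D_i=[d_{il}]_l$ with i.i.d. $\mathcal N(0,V_i)$ rows, where $V_i=I_{n_i}-\frac vp\mathbb 1\mathbb 1^{\mathsf T}$;
- a matrix $[f_1,\dots,f_k]$ with i.i.d. $\mathcal N(0,C'/p)$ rows.

Set
$$m_i=\frac{v}{p-vn_i}D_i\mathbb 1+f_i,\qquad\mu_i=m_i+u_i,\qquad z^0_{il}=d_{il}-u_i.$$
A covariance computation shows that $M$ follows the prior and that the $z_{il}^0$ are independent standard Gaussians, independent of $M$. The samples $\mu_i+z_{il}^0=m_i+d_{il}$ do not involve $u_i$.

*The reduction.* Drop the task index. Draw $r$ with the law of $\|u\|$, and define $u=rw$ implicitly from the CLWE secret. Put $\kappa=\tau\sqrt p/r$, which is of order $p^{-7/2}$ w.h.p., and take $c'=c+8$. A genuine pair reveals $(\kappa a)^{\mathsf T}u/\tau$ modulo one, up to the noise $p^{-c'}\gamma$.

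Let $N$ be the entrywise integer rounding of $V^{1/2}/\kappa$. From the first $n_i$ pairs, form $D=\kappa[a_1,\dots,a_{n_i}]N$, and then $m$ as above. Given $u$, the law of $D$ is within $O(\kappa p^{3/2})=o(1)$ in TV of the required law. Because $N$ is integral, we obtain each $d_l^{\mathsf T}u/\tau$ modulo one with error $O(p^{5-c'})$ w.h.p.

For each $l$, scan $\lceil p/\delta\rceil$ fresh pairs. For each pair, estimate the phase
$$\frac{\|z_l^0+\kappa a\|^2}{2\tau}=\frac{\|d_l+\kappa a\|^2+r^2}{2\tau}-\frac{(d_l+\kappa a)^{\mathsf T}u}{\tau}\pmod1.\tag{12}$$
Select the first $a$ whose estimate lies in $[0,\delta]$, or the last $a$ if none does. Output $x_l=m+d_l+\kappa a$.

*Uniform instances.* The selection is independent of the vectors $a$. The output is a Gaussian data set with additional noise of variance $\kappa^2$. This changes its law by $O(\kappa^2p)=o(1)$ in TV.

*Genuine instances.* Given $z_l^0$ and $r$, the $j$-th Fourier coefficient of the phase (12) has modulus
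$$(1+\lambda^2\kappa^4)^{-p/4}\exp\Big(-\frac{\lambda^2\kappa^2\|z_l^0\|^2}{2(1+\lambda^2\kappa^4)}\Big),\qquad\lambda=2\pi j/\tau.$$
Suppose $\|z_l^0\|\ge1$ and $r\asymp1$. Use the second factor for $|\lambda|\kappa^2\le1$ and the first factor otherwise. The sum over $j\neq0$ is $e^{-\Omega(p)}$, so the phase has density $1+O(e^{-\Omega(p)})$.

The probability that an estimation error changes any selection is therefore $O(p^{2+c}p^{5-c'})+o(1)=o(1)$. Every scan also succeeds w.h.p. We may thus use the true phases, and then give $D$ its ideal law.

Given $M$ and all the $u_i$, the matrix $Z^0$ is Gaussian. Its row precision matrix is that of the $D_i$ given the $m_i$, namely $\bigoplus V_i^{-1}$ plus a term of norm $O(v^2n/p)$. This precision is bounded. Adding independent Gaussian noise of variance $O(p^{-7})$ therefore multiplies the conditional density by at most $1+o(1)$, within Frobenius distance $p^{3/2}$ of its mean.

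Let $z_{il}=x_{il}-\mu_i$ be the output noise. On an event of probability $1-o(1)$, the density of $((u_i),M,Z)$ is consequently at most $1+o(1)$ times its density in the Gaussian model, multiplied by
$$\prod_{i,l}\delta^{-1}\mathbf 1\big\{\|z_{il}\|^2/(2\tau)\in\mathbb Z+[0,\delta]\big\}.$$
For $\|z\|^2\ge p/2$, each factor equals $1+O(\tau)$ times the density of $\nu_c$ relative to the Gaussian law. Integrating out the $u_i$ shows that $(M,Z)$ is within $o(1)$ in TV of the model with noise $\nu_c$. ∎

### 3.4. Discussion

In (2), a sample contributes precision $1+J(e_i)$. The first term comes from the sample mean, and is all that Gaussian data provide. The second comes from the squared norm. It has the form found in Bayesian linear regression with noise law $\rho$ [12].

All laws in Assumption 1 have the same two moments, so [1] assigns them the same MTL-LSSVM error. Corollary 1 shows that this universality extends to the optimal learner exactly when the squared norm has unbounded fluctuations. Theorem 2 shows that log-concavity cannot be dropped from this criterion, since $\operatorname{Var}\|z\|^2\sim2p$ under $\nu_c$.

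## 4. APPLICATIONS

### 4.1. Application to the sphere

Let $(W,b)$ minimize
$$\tfrac12\operatorname{tr}\big(W(C^{-1}+\operatorname{diag}\alpha)W^{\mathsf T}\big)+\sum_i\alpha_ib_i\quad\text{s.t.}\quad x_{il}^{\mathsf T}w_i+b_i=\tfrac12\|x_{il}\|^2\ \ \forall i,l.\tag{13}$$
This is an MTL-LSSVM with a general coupling matrix, no slack and a linear cost on the biases. Its labels are the half squared norms of the samples.

**Corollary 2.** *Let $z$ be uniform on the sphere of radius $\sqrt p$, and let Assumption 2 hold. With $q=C_{11}-e_1$,*
$$\mathcal R_p\to\mathbb P(B_qB_{C_{11}}<0).$$
*This limit is zero if and only if $\alpha_1\ge1$. If no $\alpha_i$ equals one, it is attained by*
$$\hat y=\operatorname{sign}\big[(w_1^{\mathsf T}x)(\|x\|^2-p+C_{11})\big].$$

*Proof.* The limit follows from Theorem 1 and (1). The constraints in (13) say that $w_i\in\mu_i+H_i^\perp$, which forces $w_i=\mu_i$ when $\alpha_i>1$. On this set the objective is (9) up to a constant. By Step 5 and (4), both $\|w_1\|^2$ and $w_1^{\mathsf T}\mu_1$ tend to $q$. Hence $\big(yw_1^{\mathsf T}x,\ \frac12(\|x\|^2-p+C_{11})\big)$ converges in law to $(B_q,B_{C_{11}})$. ∎

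Projections of $z$ are asymptotically Gaussian, so every affine classifier has error at least $Q(\sqrt{C_{11}})-o(1)$. This includes MTL-LSSVM with any labels and hyperparameters. For $\alpha_1\ge1$ and small $C_{11}$, the possible improvement is therefore arbitrarily close to $1/2$.

### 4.2. Application to the ball and to projected spheres

Let $z$ consist of the first $p$ coordinates of a uniform point on the sphere of radius $\sqrt{p+d}$ in $\mathbb R^{p+d}$, with $d\ge2$. This is a 1-Lipschitz image of a spherical vector, and $d=2$ gives the ball.

The squared norm is a multiple of a $\mathrm{Beta}(p/2,d/2)$ variable. It is log-concave, with variance $2pd/(p+d+2)$. By Corollary 1, applied along subsequences, the Gaussian Bayes error holds if and only if $d\to\infty$.

### 4.3. Application to a two-task example

The synthetic experiment of [1] corresponds to $C_{11}=C_{22}=4$ and $C_{12}=2$, with sampling ratios $1/2$ and $4$. Take the smaller task as the target. The entries below are evaluations of the limiting formulas.

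| Noise and learner | $e_1$ | Limiting error |
|---|---|---|
| Gaussian, optimal learner | $52/43$ | $4.7\%$ |
| Gaussian or sphere, best hyperplane given $\mu_1$ | – | $2.3\%$ |
| Sphere, learner (13) | $3/5$ | $2.1\%$ |

## 5. CONCLUDING REMARKS

Under Assumptions 1–2, the room for improvement over the Gaussian Bayes error is determined by the law of $\|z\|^2$ at scale one. Means, covariances and concentration constants do not detect this law. Without log-concavity, the Bayes error can vanish while, under Assumption 3, efficient learners gain nothing over the Gaussian case.

The analysis assumes a known rotation-invariant noise and a known matrix $C$. Adaptation to an unknown radial law, and the extension to unknown anisotropic covariances, are not addressed here.
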